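# Sharp Exponents for Joint Independence of Discrete Fourier Transforms of Gaussian Lattice Data

Claude

*Autonomous unpublished manuscript*

Running Head: Joint Independence of DFTs

## ABSTRACT

A stationary Gaussian random field, with a positive spectral density and with covariances satisfying $\sum|h||\rho(h)|<\infty$, is observed at the $N$ integer points of an expanding region. For two classes of regions, the largest number of discrete Fourier transforms (DFTs) that can be jointly asymptotically independent in total variation, over all choices of frequencies, is determined up to a factor $N^{o(1)}$. For a planar convex region with a smooth, positively curved boundary, this number is $N^{3/5}$, and the corresponding number of periodogram ordinates is $N^{3/4}$. For such regions in three dimensions the exponents are $4/7$ and $8/11$. For a convex polygon having a side parallel to no other side they are $2/3$ and $4/5$.

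The results for curved regions rest on a geometric theorem. For a smooth, positively curved norm and a non-integer rational $\alpha$, a set of diameter $R$ whose distances all lie within $R^{-\varepsilon}$ of $\alpha+\mathbb Z$ has $R^{o(1)}$ points.

*AMS subject classification:* Primary 62M30; Secondary 62M15, 42B10, 52C10.

*Keywords and phrases:* Asymptotic independence, DFT, Near-integer distances, Orthogonal exponentials, Periodogram, Sampling region.

## 1 Introduction

Frequency domain methods replace dependent observations by DFTs and then treat the DFTs as independent. The Whittle likelihood and the frequency domain bootstrap (cf. Franke and Härdle (1992)) are both built on this step.

For spatial data, Bandyopadhyay and Lahiri (2009) showed that its validity depends on the geometry of the sampling region. On a region of linear size $\lambda$, a fixed number of DFTs are asymptotically independent if their frequencies are *asymptotically distant*, that is, much further apart than $1/\lambda$. At distances of order $1/\lambda$, their correlation is given by the Fourier transform of the region. Those authors observed that this threatens any method which needs the full set of DFTs to be independent. Later work has treated fixed collections of DFTs under other assumptions, and particular statistics built from many ordinates; see Bandyopadhyay, Lahiri and Nordman (2015), Subba Rao (2018), Peligrad and Zhang (2019) and Yang and Guan (2024).

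This paper asks how many DFTs can be *jointly* independent when the frequencies are chosen as well as possible. For Gaussian fields on the integer lattice satisfying the conditions of Section 2, the main findings are:

(i) The largest such number is $N^{\gamma_1+o(1)}$, and the largest number of jointly independent periodogram ordinates is $N^{\gamma_2+o(1)}$, with the following exponents.

| Sampling region | $\gamma_1$ | $\gamma_2$ |
|---|---|---|
| Smooth, positively curved convex region in $\mathbb R^2$ (e.g., a disc) | $3/5$ | $3/4$ |
| Smooth, positively curved convex region in $\mathbb R^3$ (e.g., a ball) | $4/7$ | $8/11$ |
| Convex polygon with a side parallel to no other (e.g., a triangle) | $2/3$ | $4/5$ |

(ii) Above these exponents, the total variation distance from every product law tends to one, for every choice of frequencies.

(iii) For DFTs, curved regions have the smallest exponent among convex regions in dimensions two and three. Squares and cubes do strictly better.

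The difficult part is (ii) for curved regions. The Fourier transform of a disc vanishes on a sequence of nearly equally spaced circles, so one might hope to place the frequencies with all nearby differences close to these circles. This has to be excluded for arbitrary configurations, at an arbitrarily weak polynomial precision.

Exact vanishing is the problem of orthogonal exponentials. Fuglede (1974, 2001) showed that an orthogonal family on a ball is finite. Iosevich and Rudnev (2003) extended this to smooth, symmetric, positively curved bodies when $d\not\equiv1\pmod4$. For the disc, the number of orthogonal frequencies in a window of size $R$ was bounded by $O(R^{2/3})$ by Iosevich and Kolountzakis (2013) and by $O(R^{3/5+\varepsilon})$ by Zakharov (2024). Binyamini, Kiro, Kozma and Pila (2026) recently obtained $O(R^\varepsilon)$ for balls in all dimensions, using functional transcendence for Bessel functions. Their theorem concerns exact zeros. Approximate versions were studied by Iosevich and Jaming (2007) and Iosevich and Mayeli (2023). The theorem of Konyagin (2001) on distances far from integers tolerates errors, but gives $O(R^{1/2})$ in the Euclidean plane.

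Theorems 4.1 and 4.2 below give the bound $R^{o(1)}$ for *approximate* orthogonality, and for every smooth, positively curved convex body with $d\not\equiv1\pmod 4$. This is what the sharp exponents require.

Section 2 describes the framework. Sections 3 and 4 state the statistical and the geometric results, and Section 5 discusses their implications. The proofs are in Sections 6 and 7.

## 2 Theoretical Framework

### 2.1 Sampling region and design

Let $\mathcal D_0\subset\mathbb R^d$ be a convex body. The data-sites are $J=\mathbb Z^d\cap\lambda\mathcal D_0$, where $\lambda\to\infty$. The sample size is $N=|J|=\mathrm{vol}(\mathcal D_0)\lambda^d+O(\lambda^{d-1})$. With $\iota=\sqrt{-1}$, put
$$\phi(z)=\frac1{\mathrm{vol}(\mathcal D_0)}\int_{\mathcal D_0}e^{\iota z\cdot x}\,dx .$$
Two classes of regions are considered, each with an index $p_0$.

**(R.1)** $d\in\{2,3\}$, and $\partial\mathcal D_0$ is $C^\infty$ with everywhere positive Gaussian curvature. Here $p_0=2d/(d+1)$.

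**(R.2)** $d=2$, and $\mathcal D_0$ is a convex polygon having a side parallel to no other side. Here $p_0=1$.

### 2.2 Regularity conditions on the random field

**(A.1)** $\{Z(s):s\in\mathbb Z^d\}$ is a real, zero mean, stationary Gaussian field whose autocovariance satisfies $\sum_h|h||\rho(h)|<\infty$.

**(A.2)** $\psi(\omega)=\sum_h\rho(h)e^{\iota\omega\cdot h}$ is positive everywhere.

### 2.3 Distance from independence

For $\omega$ in the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, let
$$d_N(\omega)=N^{-1/2}\sum_{s\in J}Z(s)e^{\iota\omega\cdot s},\qquad \sigma_N^2(\omega)=E|d_N(\omega)|^2 .$$
For $\Omega=\{\omega_1,\dots,\omega_k\}$, let $\Delta_1(\Omega)\in[0,1]$ be the infimum of the total variation distance between the law of $(d_N(\omega_j))_{j\le k}$ and a product of $k$ laws on $\mathbb C$. Define $\Delta_2(\Omega)$ in the same way for the periodogram ordinates $(|d_N(\omega_j)|^2)_{j\le k}$.

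Frequency sets are nonrandom. They may depend on $\lambda$, on the region and on $\rho$.

## 3 Results on joint independence

Define
$$\gamma_1=\frac2{2+p_0},\qquad\gamma_2=\frac4{4+p_0}.$$

**Theorem 3.1.** *Assume (A.1), (A.2), and either (R.1) or (R.2). Let $i\in\{1,2\}$ and $\varepsilon>0$.*

*(a) If $k\le N^{\gamma_i-\varepsilon}$, there are sets $\Omega_N$ of $k$ frequencies with $\Delta_i(\Omega_N)\to0$. Under (R.1), it suffices that $k=o(N^{\gamma_i})$. The approximating variables can be taken to be independent circular complex normals with variances $\sigma_N^2(\omega_j)$ if $i=1$, and independent exponentials with means $\sigma_N^2(\omega_j)$ if $i=2$.*

*(b) If $|\Omega_N|\ge N^{\gamma_i+\varepsilon}$, then $\Delta_i(\Omega_N)\to1$.*

The next result places these exponents among those of other regions.

**Theorem 3.2.** *Assume (A.1) and (A.2), and let $d\in\{2,3\}$. There are sets $\Omega_N$ of $k$ frequencies with $\Delta_1(\Omega_N)\to0$ in each of the following cases:*

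*(a) $\mathcal D_0$ is any convex body and $k=o(N^{(d+1)/(2d+1)})$;*

*(b) $\mathcal D_0=[-1/2,1/2]^d$ and $k=o(N^{(d+1)/(2d)})$.*

The exponent in (a) equals $\gamma_1$ under (R.1). In the plane, the DFT exponent is thus $3/5$ for a disc, $2/3$ for a triangle, and at least $3/4$ for a square.

## 4 Results on near-integer distances

Call a norm $W$ on $\mathbb R^d$ *smooth and positively curved* if, at every $z\ne0$, it is $C^\infty$ and its Hessian has rank $d-1$. The Euclidean norm is an example.

**Theorem 4.1.** *Let $d\ge2$, let $W$ be a smooth, positively curved norm, and let $\alpha\in\mathbb Q\setminus\mathbb Z$. For all $\varepsilon,\eta>0$ there is $R_0$ such that the following holds for $R\ge R_0$. If $X\subset\mathbb R^d$ has diameter at most $R$ and*
$$\operatorname{dist}\big(W(x-y),\,\alpha+\mathbb Z\big)\le R^{-\varepsilon}\quad\text{for all distinct }x,y\in X,$$
*then $|X|<R^\eta$.*

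Graham, Rothschild and Straus (1974) studied how many points can have exactly odd mutual Euclidean distances. With $\alpha=1/2$, Theorem 4.1 is an approximate counterpart of their result. For exact integer distances, see Greenfeld, Iliopoulou and Peluse (2024). Equally spaced collinear points show that $\alpha\notin\mathbb Z$ is necessary.

**Theorem 4.2.** *Let $d\ge2$ with $d\not\equiv1\pmod4$, and let $\mathcal D_0$ be a convex body with a $C^\infty$ boundary of positive Gaussian curvature. For all $\varepsilon,\eta>0$ and all large $R$, every set of diameter at most $R$ with at least $R^\eta$ points contains distinct $z,z'$ such that*
$$|\phi(z-z')|\ge R^{-(d+1)/2-\varepsilon}.$$
*In particular, an orthogonal family of exponentials on $\mathcal D_0$ has $R^{o(1)}$ frequencies in any ball of radius $R$.*

**Remark.** The exponent $(d+1)/2$ cannot be reduced. Since $\phi(z)=O(|z|^{-(d+1)/2})$, this is seen from a grid of spacing $R^{1-c}$ with $c$ small. The proofs give no explicit value for $R_0$.

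## 5 Some implications of the main results

Asymptotic distance between frequencies does not ensure joint independence of a growing collection. On a disc, a grid of spacing $L/\lambda$ covering a fixed band consists of asymptotically distant frequencies as soon as $L\to\infty$. By Theorem 3.1(b), its DFTs are nevertheless asymptotically singular to every product law when $L\le\lambda^{2/5-\varepsilon}$. No rearrangement of the same number of frequencies repairs this.

Below the threshold, the approximation holds for all events at once. For the frequency sets of Theorem 3.1(a), any test or confidence set calibrated under the independent model has its nominal level asymptotically, whatever statistic it uses. Above the threshold, no resampling scheme that generates independent ordinates can reproduce their joint law, even if its marginals are estimated from the data. Such a scheme may still be valid for a particular statistic, but that needs a separate argument.

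Between $N^{\gamma_1+\varepsilon}$ and $N^{\gamma_2-\varepsilon}$, the periodogram ordinates can be made independent but the DFTs cannot. In that range the dependence can be detected only with the help of the phases.

Stochastic sampling designs and non-Gaussian fields are not treated here, and the factors $N^{o(1)}$ are not determined.

## 6 Proofs of the results from Section 3

### 6.1 Preliminaries

Write $a\lesssim b$ if $a\le Cb$ with $C$ independent of $\lambda$. Integrals over $\mathbb T^d$ use the uniform probability measure. For matrices and operators, $\|\cdot\|_2$ and $\|\cdot\|_4$ denote Schatten norms.

Suppose that $\mathcal D_0$ is smooth and positively curved. Let $h$ be its support function, and let $\mathcal K(z)$ be its curvature at the point with outer normal $z/|z|$. Stationary phase (Herz (1962); Hörmander (1990), Section 7.7) gives
$$\phi(z)=\frac{c}{|z|^{(d+1)/2}}\left[\frac{e^{\iota(h(z)-\pi(d+1)/4)}}{\mathcal K(z)^{1/2}}+\frac{e^{-\iota(h(-z)-\pi(d+1)/4)}}{\mathcal K(-z)^{1/2}}+O(|z|^{-1})\right],\tag{6.1}$$
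where $c>0$ is a constant.

For a polygon whose sides $e$ have unit outer normals $n_e$ and unit tangents $\tau_e$, the divergence theorem gives
$$\mathrm{vol}(\mathcal D_0)\,\phi(z)=\sum_e\frac{z\cdot n_e}{\iota|z|^2}\int_e e^{\iota z\cdot x}dx .\tag{6.2}$$
Hence $|\phi(z)|\lesssim\sum_e(1+|z\cdot n_e|)^{-1}(1+|z\cdot\tau_e|)^{-1}$.

It follows from these formulas that
$$\mathrm{vol}\{z:|\phi(z)|>\mu\}\lesssim\mu^{-p},\qquad\mu>0,\tag{6.3}$$
with $p=p_0$ under (R.1), and with any $p\in(1,2)$ under (R.2).

**Lemma 6.1.** *Let $\mathcal D_0$ be a convex body. Put $c_N(\omega,\tilde\omega)=E\,d_N(\omega)\overline{d_N(\tilde\omega)}$, and let $\xi\in(-\pi,\pi]^d$ represent $\omega-\tilde\omega$. Let $S(\xi)=\prod_l\frac{\sin(\xi_l/2)}{\xi_l/2}$, which lies in $[(2/\pi)^d,1]$.*

*(a) $|c_N(\omega,\tilde\omega)-\psi(\omega)\phi(\lambda\xi)/S(\xi)|\le b(\xi)$, where $\sup b\lesssim1/\lambda$ and $\int b^2\lesssim1/(N\lambda)$.*

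*(b) The integral operator with kernel $c_N$ on $L^2(\mathbb T^d)$ has norm $O(1/N)$.*

*(c) If the $\omega_j$ are $c_0/\lambda$-separated for a fixed $c_0>0$, then $E|\sum a_jd_N(\omega_j)|^2\lesssim\sum|a_j|^2$.*

**Proof.** Let $H(\xi)=N^{-1}\sum_{t\in J}e^{\iota\xi\cdot t}$. Substituting $s=t+h$ in the double sum for $c_N$ gives
$$|c_N(\omega,\tilde\omega)-\psi(\omega)H(\xi)|\le N^{-1}\sum_h|\rho(h)|\,\Big|\sum_{t\in J\setminus(J-h)}e^{\iota\xi\cdot t}\Big|.\tag{6.4}$$
By convexity, $|J\setminus(J-h)|\lesssim|h|\lambda^{d-1}$. By (A.1), Parseval's identity and Minkowski's inequality, the right side of (6.4) satisfies both bounds required of $b$.

As in Lemma 6.2 of Bandyopadhyay and Lahiri (2009), $NS(\xi)H(\xi)$ is the Fourier transform of the union of the unit cubes centred at the points of $J$. This union differs from $\lambda\mathcal D_0$ by a set of volume $O(\lambda^{d-1})$. The trivial bound and Plancherel's theorem now give (a).

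Part (b) holds because the covariance matrix of the data has norm at most $\max\psi$.

Part (c) is a large sieve inequality. Its left side is at most $CN^{-1}\sum_{s\in J}|\sum_ja_je^{\iota\omega_j\cdot s}|^2$. Majorize $1_J$ by a constant times a product of triangular weights of width comparable to $\lambda$. The resulting quadratic form in $a$ has entries $O(\prod_l(1+\lambda|\xi_l|)^{-2})$. Its row sums are bounded, by separation. ∎

**Lemma 6.2.** *Let $X_1,\dots,X_k$ be centred complex variables with jointly Gaussian real and imaginary parts and with $E|X_j|^2=1$. Put $X_{-j}=\bar X_j$, and define the $2k\times2k$ matrix $A$ by $I+A=(EX_a\bar X_b)$. The following hold in total variation, uniformly in $k$.*

*(a) If $\|A\|_2\to0$, then $(X_j)$ approaches a vector of independent standard circular normals.*

*(b) If $\|A\|_4\to0$, then $(|X_j|^2)$ approaches a vector of independent standard exponentials.*

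**Proof.** Let $\Lambda_\theta$ be the density of $(e^{\iota\theta_j}X_j)_{j\le k}$ relative to the standard circular law $P_0$. This vector has matrix $A_\theta=(e^{\iota\theta_a}A_{ab}e^{-\iota\theta_b})$, where $\theta_{-j}=-\theta_j$. The vector $(X_a)$ is a fixed unitary image of the real vector $\sqrt2(\operatorname{Re}X,\operatorname{Im}X)$. A Gaussian integration therefore gives
$$E_0\Lambda_0\Lambda_\theta=\det(I-AA_\theta)^{-1/2}.$$
Taking $\theta=0$ shows that the chi-squared distance tends to zero in (a).

For (b), let $\theta$ be uniform. The likelihood ratio of the moduli is $\bar\Lambda=E_\theta\Lambda_\theta$. Hölder's inequality gives $|\operatorname{tr}(AA_\theta)^n|\le\|A\|_4^{2n}$ for $n\ge2$. By rotation invariance of $P_0$,
$$E_0\bar\Lambda^2=E_\theta\det(I-AA_\theta)^{-1/2}\le e^{C\|A\|_4^4}\,E_\theta\exp\Big(\tfrac12\sum_{a,b}V_{ab}\,e^{-\iota\theta_a}e^{\iota\theta_b}\Big),$$
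where $V_{ab}=|A_{ab}|^2$.

The last exponential has a power series with nonnegative coefficients. Every mixed moment of $e^{\iota\theta_j}$ and its conjugate is nonnegative and is at most the corresponding moment of a standard circular normal. The expectation is thus at most its Gaussian counterpart, $\det(I-V)^{-1/2}$. Finally, $\operatorname{tr}V=0$ and
$$\|V\|_2^2\le\sum_a\Big(\sum_b|A_{ab}|^2\Big)^2\le\|A\|_4^4 .$$
Hence $E_0\bar\Lambda^2\to1$. ∎

### 6.2 Proof of Theorem 3.1(a)

Fix $p$ as in (6.3). It suffices to treat $k=o(N^{2i/(2i+p)})$. The conclusion passes to subsets, so assume also that $k\ge N^{2/(2+p)}/\log N$.

Put $\mu=(C_0k/N)^{1/p}$, where $C_0$ is a large constant. Then $k\mu^{2i}\to0$. Since $d<2+p$, also $\mu\ge1/\lambda$ eventually. Let $U=\{\xi:|\phi(\lambda\xi)|>\mu\}$. By (6.3), $U$ has measure at most $C/(C_0k)$, with $C$ independent of $C_0$, and
$$\int_U|\phi(\lambda\xi)|\lesssim\mu/k,\qquad\int_{U^c}|\phi(\lambda\xi)|^2\lesssim\mu^2/k .$$

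Define $K(\omega,\tilde\omega)=c_N(\omega,\tilde\omega)1\{\omega-\tilde\omega\notin U\}$. By Lemma 6.1(a), $|K(\omega,\tilde\omega)|\le K_0(\omega-\tilde\omega)$ for a function $K_0$ satisfying the first two bounds in
$$\sup K_0\lesssim\mu,\qquad\int K_0^2\lesssim\mu^2/k,\qquad\|K\|_{\rm op}\lesssim\mu/k .\tag{6.5}$$
The third bound follows from Lemma 6.1(b), from $1/N\lesssim\mu/k$, and from Schur's test applied to $c_N-K$.

Draw $2k$ independent uniform frequencies. Discard $\omega_j$ if $2\omega_j\in U$, or if $\omega_j\pm\omega_l\in U$ for some $l\ne j$. For large $C_0$ the expected number discarded is at most $k/2$. So at least $k$ survive with probability at least $1/2$.

For $k$ survivors, form the matrix $A$ of Lemma 6.2 from $X_j=d_N(\omega_j)/\sigma_N(\omega_j)$. Note that $\sigma_N^2\ge\min\psi$. Up to a bounded diagonal scaling, $A$ is a principal submatrix of the matrix $(K(\pm\omega_j,\pm\omega_l))$ formed from all $2k$ draws.

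In the latter matrix, the entries $K(\omega_j,\omega_j)$ vanish. The entries $K(\pm\omega_j,\mp\omega_j)$ have expected sum of squares $O(\mu^2)$, since $2\omega_j$ is uniform. The other entries form four blocks $B=(K(\pm\omega_j,\pm\omega_l)1\{j\neq l\})$, and each satisfies $E\|B\|_2^2\lesssim k\mu^2$.

Expand $\operatorname{tr}(BB^*BB^*)$ according as four, three or two distinct indices occur. A term with four distinct indices has expectation $\|K\|_4^4\le\|K\|_{\rm op}^2\|K\|_2^2$. So (6.5) gives
$$E\|B\|_4^4\lesssim k^4\Big(\frac\mu k\Big)^2\frac{\mu^2}k+k^3\Big(\frac{\mu^2}k\Big)^2+k^2\mu^2\frac{\mu^2}k=3k\mu^4 .$$
By Markov's inequality, there are outcomes with at least $k$ survivors for which $\|A\|_{2i}\to0$. Lemma 6.2 completes the proof. ∎

### 6.3 Proof of Theorem 3.1(b)

Removing frequencies cannot increase $\Delta_i$. So assume that $k=|\Omega_N|=\lceil N^{\gamma_i+\varepsilon}\rceil$ with $\varepsilon$ small. Let $P$ be the true law and let $\Pi$ be any product law. All bounds below are uniform in $\Pi$. By passing to subsequences, it suffices to treat two cases.

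*Case 1: two frequencies are at distance $o(1/\lambda)$.* Their DFTs $X,Y$ satisfy $E|X-Y|^2\to0$. Choose $h\to0$ with $P(||X|-|Y||\le h)\to1$. The covariance matrix of $(\operatorname{Re}X,\operatorname{Im}X)$ stays in a compact set of nonzero matrices, so
$$a:=\sup_xP(x\le|X|\le x+h)\to0 .$$
Call an interval $[nh,(n+1)h)$ heavy if $|X|$ falls in it with $\Pi$-probability above $\sqrt a$. There are at most $a^{-1/2}$ heavy intervals. Consider the event that $||X|-|Y||\le h$ and $|X|$ lies in no heavy interval. Its $P$-probability tends to one, and its $\Pi$-probability is at most $3\sqrt a$.

*Case 2: the frequencies are $c_0/\lambda$-separated.* Put $z_j=\lambda\omega_j\in(-\pi\lambda,\pi\lambda]^d$ and $\mu=(k/N)^{1/p_0}$. The first step is to find, for each fixed $\eta>0$, at least $k/4$ disjoint pairs $(j,l)$ with
$$|z_j-z_l|\le\lambda,\qquad|\phi(z_j-z_l)|\ge\mu N^{-\eta}.\tag{6.6}$$

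Under (R.1), let $R=(N/k)^{1/d}N^{\eta'}$ with $\eta'$ small. Partition the frequency box into $O(kN^{-d\eta'})$ cubes of diameter at most $R$. By Theorem 4.2, pairs with $|\phi(z_j-z_l)|\ge R^{-(d+1)/2-\eta'}$ can be removed from each cube until fewer than $N^{\eta'}$ points remain in it. Only $o(k)$ points are left unpaired. Since $1/p_0=(d+1)/(2d)$, (6.6) follows when $\eta'$ is small enough.

Under (R.2), let $e$ be the side parallel to no other. Suppose that $|z\cdot\tau_e|\le c_1$ with $c_1$ small, and that $|z|$ exceeds a large constant $C_1$. The term of (6.2) belonging to $e$ has modulus $\gtrsim1/|z|$, and the other terms are $O(|z|^{-2})$. Thus $|\phi(z)|\gtrsim1/|z|$.

Partition the frequency box by rectangles of width $c_1$ along $\tau_e$ and length $C_2N/k=o(\lambda)$ along $n_e$. In each rectangle, remove pairs at distance above $C_1$ for as long as possible. By separation, $O(1)$ points remain per rectangle. This is at most $k/2$ points in all when $C_2$ is large, which gives (6.6).

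In every case $\lambda\mu\gtrsim N^{1/21}$. For small $\eta$, Lemma 6.1(a) therefore gives $|c_N(\omega_j,\omega_l)|\gtrsim\mu N^{-\eta}$ on the pairs.

Attach a centred real variable $U_j$ to each paired frequency. If $i=1$, choose $U_j$ among $\pm\operatorname{Re}d_N(\omega_j)$ and $\pm\operatorname{Im}d_N(\omega_j)$ so that $EU_jU_l\ge|c_N(\omega_j,\omega_l)|/4$ on each pair. If $i=2$, take $U_j=|d_N(\omega_j)|^2-\sigma_N^2(\omega_j)$. Isserlis' formula then gives $EU_jU_l\ge|c_N(\omega_j,\omega_l)|^2$. Since $k\mu^{2i}\ge N^\varepsilon$, taking $\eta\le\varepsilon/8$ yields
$$E_P\sum_{\rm pairs}U_jU_l\gtrsim\sqrt k\,N^{\varepsilon/4}.\tag{6.7}$$
Lemma 6.1(c) and the Gaussian Poincaré inequality give, for any real numbers $m_j$,
$$\operatorname{Var}_P\sum_{\rm pairs}U_jU_l\lesssim k,\qquad\operatorname{Var}_P\sum m_jU_j\lesssim\sum m_j^2 .\tag{6.8}$$

Let $\bar U_j$ be $U_j$ truncated at $\pm L$, where $L=\log^2N$. With $P$-probability tending to one, $\bar U_j=U_j$ for all $j$. Put $m_j=E_\Pi\bar U_j$ and $\Sigma=\sum m_j^2$.

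- If $\Sigma\ge L^3$, the statistic $\sum m_j\bar U_j$ is $O_p(\sqrt\Sigma)$ under $P$ and $\Sigma+O_p(L\sqrt\Sigma)$ under $\Pi$.
- If $\Sigma<L^3$, the statistic $\sum_{\rm pairs}\bar U_j\bar U_l$ is $O_p(L^3+L^2\sqrt k)$ under $\Pi$. By (6.7) and (6.8), it exceeds $c\sqrt kN^{\varepsilon/4}$ with $P$-probability tending to one.

In either case $P$ and $\Pi$ are separated with error probabilities tending to zero. ∎

### 6.4 Proof of Theorem 3.2

Use the random construction of Section 6.2. Only $\|A\|_2$ has to be bounded.

For (a), take $U=\{|\xi|\le L/\lambda\}$, where $L=c(N/k)^{1/d}$ and $c$ is small. Plancherel's theorem and convexity give $\int|\phi(z)|^2|1-e^{\iota z\cdot h}|^2dz\lesssim|h|$. Averaging over $|h|\le1/L$ shows that $\int_{|z|>L}|\phi|^2\lesssim1/L$. Hence $\int K_0^2\lesssim1/(NL)$, and one can arrange that $\|A\|_2^2\lesssim k^2/(NL)\to0$.

For (b), draw from the $N$ Fourier frequencies of the discrete cube $J$, and take $U=\{0\}$. The function $H$ vanishes at the nonzero Fourier frequencies, so only the right side of (6.4) remains. It is $O(1/\lambda)$, and by the discrete Parseval identity its mean square is $O(1/(N\lambda))$. Thus one can arrange that $\|A\|_2^2\lesssim k^2/(N\lambda)+k/\lambda^2\to0$. ∎

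## 7 Proofs of the results from Section 4

The proof of Theorem 4.1 borrows the auxiliary function and extrapolation scheme of transcendence theory (cf. Baker (1975)). After rescaling, an integer combination of distance functions is nearly an integer on $X$. If it is small, it must therefore be very small. This allows smallness to be carried from a tiny cube to larger and larger cubes, almost up to a singularity of one of the distance functions. That is impossible unless the points follow a smooth curve.

On a curve, a determinant gives the contradiction. This last step combines the congruence idea behind the odd distance problem with a determinant estimate in the manner of Bombieri and Pila (1989).

### 7.1 Preliminaries

Suppose that Theorem 4.1 fails for sets $X=X_R$ along a sequence $R\to\infty$. Assume that $\varepsilon\le1$. Write $\alpha=a_0/q$ in lowest terms, so that $q\ge2$, and replace $W$ by $qW$. For distinct $x,y\in X$,
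$$W(x-y)\text{ is within }qR^{-\varepsilon}\text{ of an integer congruent to }a_0\text{ modulo }q.\tag{7.1}$$
In particular $|x-y|\gtrsim1$.

Objects may depend on $R$ unless they are called fixed, and subsequences are taken freely. Write $a\lessapprox b$ for $a\le R^{o(1)}b$. Polynomials have degrees bounded along the sequence, and cubes are parallel to the axes.

Let $\|\cdot\|_Q$ denote the supremum over $Q$. If $P$ has degree at most $n$ and $Q\subset Q'$ are cubes of sides $r,r'$, then
$$\|P\|_{Q'}\lesssim(r'/r)^n\|P\|_Q,\qquad\|\partial^\nu P\|_Q\lesssim r^{-|\nu|}\|P\|_Q.\tag{7.2}$$

A set is *large* if it has at least $R^c$ points for some fixed $c>0$. A nonempty finite subset $Y$ of a cube $Q$ of side $r$ is *spread in $Q$* if the following holds: for every fixed $\tau>0$ there is a fixed $c>0$ such that, eventually, each cube of side $rR^{-\tau}$ contains at most $R^{-c}|Y|$ points of $Y$.

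A spread set has a large $rR^{-\tau}$-separated subset for every fixed $\tau>0$. A subset containing a proportion $\gtrapprox1$ of a spread set is spread.

**Lemma 7.1.** *Let $Y$ be a large, $rR^{-C}$-separated subset of a cube $Q_0\subset\mathbb R^j$ of side $r$, with $C$ fixed. Along a subsequence there are a point $u_0\in Y$, decreasing cubes $Q_t\ni u_0$ of side $rR^{-t+o(1)}$ for $0\le t\le C+1$, and a fixed set $T\subset(0,C+1)$ of positive measure, such that $Y$ has a subset $Y_t$ spread in $Q_t$ for every $t\in T$.*

**Proof.** A standard uniformization is used (cf. Keleti and Shmerkin (2019)). Put $K=\lfloor\log\log R\rfloor$ and $b=\lceil R^{(C+1)/K}\rceil$. Subdivide $Q_0$ through $K$ levels, splitting each cube into $b^j$ children. Cubes of the last level contain at most one point of $Y$.

Work upward from the last level. At each level, group the cubes by the dyadic size of their number of occupied children, and keep the group containing most points. Then discard at most half of the children of each cube so as to equalize these numbers. This leaves $Y'\subset Y$ with $|Y'|\ge(C'\log R)^{-K}|Y|\gtrapprox|Y|$. Occupied cubes of the same level contain equally many points of $Y'$.

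Choose $u_0\in Y'$, and let $Q_t$ be its cube at level $\lfloor Kt/(C+1)\rfloor$. The functions $\log_R|Y'\cap Q_t|$ are nonincreasing, and they decrease by at most $j\tau+o(1)$ over an interval of length $\tau$. Along a subsequence they converge uniformly to a Lipschitz function $G$ with $G(0)>0=G(C+1)$. So $T=\{t:G'(t)<0\}$ has positive measure.

Let $t\in T$ and let $\tau>0$ be small. Then $G(t+\tau)<G(t)$, and a cube of side $rR^{-t-\tau+o(1)}$ contains at most $R^{G(t+\tau)+o(1)}$ points of $Y'$. Thus $Y_t=Y'\cap Q_t$ is spread in $Q_t$. ∎

Call a smooth map *tame* if each of its partial derivatives of positive order is uniformly $\lessapprox1$. A *$j$-sheet* is a large subset of $X$, along a subsequence, whose points can be written after a translation and a permutation of coordinates as
$$x=\ell\,\big(u,\ \chi(u)+v\big),\qquad u\in[0,1]^j,\quad|v|\le R^{-\kappa}.\tag{7.3}$$
Here $0<\ell\le R$, the number $\kappa>0$ is fixed, and $\chi:\mathbb R^j\to\mathbb R^{d-j}$ is tame. The $u$-coordinates of distinct points are required to be $R^{-\kappa/2}$-separated.

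The set $X$ is a $d$-sheet, with $\ell=R$ and $\kappa=4$, and there is no $0$-sheet. Choose a sheet with $j$ minimal, and call it $X$ from now on. Its points are identified with their $u$-coordinates, and all cubes below lie in $[0,1]^j$. A cube containing two points has side $\gtrsim R^{-\kappa/2}$.

**Lemma 7.2.** *If $Y\subset X$ is spread in $Q$ and $P$ is a polynomial, then $|P(u)|\gtrapprox\|P\|_Q$ on at least half of $Y$.*

**Proof.** Let $r$ be the side of $Q$. Rescale $Q$ to the unit cube and normalize $\|P\|_Q=1$. If the assertion fails, then along a subsequence $|P|\le R^{-c}$ on half of $Y$, for a fixed $c>0$. Keep that half.

Treat the finitely many derivatives of $P$ in turn, each time splitting $Y$ at the median of the absolute value and passing to a subsequence. After decreasing $c$, each derivative is either $\gtrapprox1$ throughout $Y$ or at most $R^{-c}$ throughout $Y$, and $Y$ is still spread.

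By Taylor's formula, not all derivatives are of the second kind. So, after permuting coordinates, some derivative $G$ of $P$ (possibly $P$ itself) satisfies
$$|G|\le R^{-c},\qquad|\partial_jG|\ge\sigma\qquad\text{on }Y,$$
where $\sigma\gtrapprox1$. One may assume that $\sigma\to0$.

Keep the points in a most populated subcube of side $\sigma^4$. They are spread in that subcube. The derivatives of $G$ are bounded. Hence $|G|\lesssim\sigma^4$ on the doubled subcube, and $|\partial_jG|\ge\sigma/2$ within distance $\sigma^2$ of it. By the implicit function theorem, the zero set of $G$ contains a tame graph $u_j=h(u_1,\dots,u_{j-1})$ over the doubled base. Each remaining point is within $2R^{-c}/\sigma$ of this graph in the $j$th coordinate.

In the original coordinates the subcube has side $r\sigma^4\gtrapprox R^{-\kappa/2}$. Magnify it to unit size, and substitute the graph for $u_j$ in (7.3). The points now lie within a distance $\lessapprox R^{-c}+R^{-\kappa/2}$ of a tame graph over $j-1$ variables. Subtracting a constant and multiplying by a cutoff extends this graph to $\mathbb R^{j-1}$.

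Fix $0<\kappa'<\min(c,\kappa/2)$ and take a large $R^{-\kappa'/4}$-separated subset. By tameness, its first $j-1$ coordinates are $R^{-\kappa'/2}$-separated. It is therefore a $(j-1)$-sheet, which contradicts minimality. ∎

The displacements $v$ cannot be ignored at the precision of (7.1), and they may satisfy approximate relations. The following extremal choice accounts for all such relations.

Fix $\theta=\min(\varepsilon,\kappa)/10$ and $D=\lceil8/\kappa\rceil$. Let $g(x)$ be the column of monomials $(R^\kappa v)^\beta$ with $|\beta|\le D$. Let $s$ be its length. Its first entry is $1$, and $|g|_\infty\le1$. If $j=d$, then $g=1$.

A *frame of index $\Phi$*, for a fixed real $\Phi$, consists of a subsequence, a cube $Q$, a large set $Y\subset X\cap Q$, and an $s\times s$ polynomial matrix $A(u)$, such that $\|A\|_Q\lessapprox R^3$ and
$$|A(u)g(x)|_\infty\le1,\qquad|\det A(u)|\ge R^\Phi\qquad(x\in Y).$$
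The identity matrix gives index $0$, and every index is at most $3s$. Choose a frame whose index $\Phi$ exceeds the supremum of all indices minus $\theta$. Replace $X$ by its set $Y$, and work inside its cube from now on. Define
$$M(u)=R^{-\Phi}\operatorname{adj}A(u),\qquad f(x)=\frac{R^\Phi A(u)g(x)}{\det A(u)}.$$
Then $g(x)=M(u)f(x)$ and $|f(x)|_\infty\le1$ on $X$.

**Lemma 7.3.** *Let $Y\subset X$ be spread in $Q$. Let $P$ be a polynomial row vector with $\|P\|_Q\lessapprox R^3$ and $|P(u)g(x)|\le1$ on $Y$. Then $\|PM\|_Q\lessapprox R^\theta$.*

**Proof.** The $l$th entry of $PM$ is $R^{-\Phi}\det A_l$, where $A_l$ is $A$ with its $l$th row replaced by $P$. Suppose that its supremum over $Q$ exceeds $R^{\theta+c}$ along a subsequence, for a fixed $c>0$. By Lemma 7.2, $|\det A_l|\ge R^{\Phi+\theta}$ on half of $Y$. This gives a frame of index $\Phi+\theta$, which is impossible. ∎

### 7.2 Proof of Theorem 4.1

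**Step 1: Choice of scales.** By Lemma 7.1, some subset of $X$ is spread in some cube. Call this cube $Q_0$, and let $r$ be its side. Lemma 7.3, applied to the coordinate rows, gives $\|M\|_{Q_0}\lessapprox R^\theta$.

Let $M_1$ be the first row of $M$. Since $M_1f=1$, we have $|M_1|\gtrsim1$ on $X$. By Lemma 7.2 applied to $|M_1|^2$, half of the spread set satisfies $|M_1(u)|\gtrapprox\|M_1\|_{Q_0}$. Apply Lemma 7.1 to this half and to $Q_0$. This gives $u_0$, $Q_t$, $Y_t$ and $T$, with
$$|M_1(u_0)|\gtrapprox\|M_1\|_{Q_0}\gtrsim1.\tag{7.4}$$

For $t\in T$, let $y_t=\ell(u_t,\chi(u_t)+v_t)$ be a point of $Y_t$ farthest from $u_0$, and put $r_t=|u_t-u_0|$. Since $Y_t$ is spread and the points are separated,
$$r_t=rR^{-t+o(1)},\qquad r_t\ge R^{-\kappa/2},\qquad\ell r_t\gtrapprox1 .$$

Put $c_*=\varepsilon/100$. By the Lebesgue density theorem, there are a fixed $\zeta\in(0,1/4)$ and an infinite set $T_1\subset T\cap[\zeta,\infty)$ of diameter at most $\zeta$ such that
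$$T\cap\big[t+(1-c_*)h,\ t+(1-c_*/2)h\big]\ne\emptyset\qquad(t\in T_1,\ 0<h\le4\zeta).\tag{7.5}$$
Using $h=3\zeta$, fix $t^*\in T$ with $\zeta\le t^*-t\le4\zeta$ for all $t\in T_1$.

**Step 2: Expansion of the distances.** For $x\in X\setminus\{y_t\}$, Taylor's formula in the last $d-j$ variables gives
$$W(x-y_t)=\ell\sum_{|\beta|\le D}\frac{(v-v_t)^\beta}{\beta!}\,(\partial_v^\beta W)\big(u-u_t,\ \chi(u)-\chi(u_t)\big)+O(R^{-2}).\tag{7.6}$$
Indeed, the remainder is $O(\ell|u-u_t|^{-D}R^{-\kappa(D+1)})$, and $|u-u_t|\ge R^{-\kappa/2}$.

Expanding the powers of $v-v_t$ writes the main term as $P_t(u)g(x)$, where the row vector $P_t$ is smooth for $u\ne u_t$. With $E_t=P_tM$,
$$W(x-y_t)=P_t(u)g(x)+O(R^{-2})=E_t(u)f(x)+O(R^{-2}).\tag{7.7}$$

Let $t'>t$. On $Q_{t'}$ we have $|u-u_t|\asymp r_t$. By homogeneity and tameness, the term with index $\beta$ in (7.6) contributes to $\partial^\nu P_t$ an amount
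$$\lessapprox\ell\,r_t^{1-|\nu|}R^{-\kappa|\beta|/2}.\tag{7.8}$$
Consequently, on $Q_{t'}$,
$$|\partial^\nu P_t|\lessapprox R\,r_t^{-|\nu|},\qquad|\partial^\nu E_t|\lessapprox R^{1+\theta}r_t^{-|\nu|}.\tag{7.9}$$

**Step 3: Extrapolation.**

*Claim. There is a fixed $m$ such that any $m$ elements of $T_1$ include one, $t$, for which along a subsequence*
$$|\partial^\nu E_t(u_0)|\lessapprox R^{-\varepsilon/2}r_t^{-|\nu|}\quad\text{for every fixed $\nu$ of sufficiently large order.}\tag{7.10}$$

Let the elements be $t_1<\dots<t_m$. For $a\in\mathbb Z^m$ with $|a|_\infty\le R^\theta$, put
$$P^a=\sum_la_lP_{t_l},\qquad E^a=\sum_la_lE_{t_l},\qquad F^a(x)=\sum_la_lW(x-y_{t_l}).$$
Suppose that $a_l=0$ for $l>k$, and let $t>t_k$. By (7.9), on $Q_t$,
$$P^a\text{ and }E^a\text{ are within }O(R^{-2})\text{ of their Taylor polynomials at }u_0\text{ of any fixed degree }n\ge\frac4{t-t_k}.\tag{7.11}$$

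On $Q_{t^*}$ the degree $\lceil4/\zeta\rceil$ suffices. The Taylor polynomial of $E^a$ then has $m_0$ scalar coefficients, where $m_0$ does not depend on $m$. In coordinates scaled to $Q_{t^*}$, each coefficient is $O(R^2)$. The coefficient vectors therefore lie in $O(R^{4m_0})$ boxes of side $R^{-2}$.

Fix $m>4m_0/\theta$. Two of the integer vectors in $[0,R^\theta]^m$ give the same box. Their difference is a vector $a\ne0$ with
$$\|E^a\|_{Q_{t^*}}=O(R^{-2}).$$
Pass to a subsequence on which the last index $k$ with $a_k\ne0$ is constant.

For $t\in T$ with $t>t_k$, the following implication holds:
$$\|E^a\|_{Q_t}\to0\quad\Longrightarrow\quad\|E^a\|_{Q_t}\lessapprox R^{-0.8\varepsilon}.\tag{7.12}$$
To prove it, note that the hypothesis and (7.7) give $F^a\to0$ uniformly on $Y_t$. By (7.1), $F^a$ is within $O(R^{\theta-\varepsilon})$ of an integer on $Y_t$. That integer must be zero. So the Taylor polynomial $\tilde P$ of $P^a$ in (7.11) satisfies $\tilde Pg=O(R^{\theta-\varepsilon})$ on $Y_t$. Lemma 7.3 applies to a constant multiple of $R^{\varepsilon-\theta}\tilde P$, whose size is $\lessapprox R^{1+\varepsilon}$. It gives $\|\tilde PM\|_{Q_t}\lessapprox R^{2\theta-\varepsilon}$. Since $\|E^a-\tilde PM\|_{Q_t}\lessapprox R^{\theta-2}$, (7.12) follows.

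Now suppose that the conclusion of (7.12) holds at some $t\in T\cap(t_k,t^*]$, as it does at $t^*$. Put $h=t-t_k\le1$. By (7.5) there is $t'\in T$ with
$$(1-c_*)h\le t'-t_k\le(1-c_*/2)h.$$
On $Q_{t'}$, (7.11) applies with a degree $n\le6/h$, and then $n(t-t')\le6c_*$. By (7.2),
$$\|E^a\|_{Q_{t'}}\lessapprox R^{6c_*-0.8\varepsilon}\to0 .$$
So (7.12) restores the bound $R^{-0.8\varepsilon}$ at $t'$. By induction, this bound holds at each member of a fixed sequence of scales decreasing to $t_k$.

Fix $\nu$. At each such scale $t$, use (7.11) with degree at least $|\nu|$, and then (7.2). This gives $|\partial^\nu E^a(u_0)|\lessapprox R^{-0.8\varepsilon}(rR^{-t})^{-|\nu|}$. Since $t$ can be arbitrarily close to $t_k$,
$$|\partial^\nu E^a(u_0)|\lessapprox R^{-0.8\varepsilon}r_{t_k}^{-|\nu|}.$$
By (7.9), the terms with $l<k$, if there are any, contribute $\lessapprox R^{1+2\theta}r_{t_{k-1}}^{-|\nu|}$. This is within the same bound once $|\nu|(t_k-t_{k-1})\ge2$. As $|a_k|\ge1$, the claim follows with $t=t_k$.

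**Step 4: The case $j\ge2$.** Take $t\in T_1$ satisfying (7.10). Let $e=(u_0-u_t)/r_t$, and let $e'$ be a unit vector in $\mathbb R^j$ orthogonal to $e$. For a large fixed $n$, put $\mathcal L=r_t^{n+2}\partial_e^n\partial_{e'}^2$. By (7.10),
$$|\mathcal LE_t(u_0)|\lessapprox R^{-\varepsilon/2}.\tag{7.13}$$

The term $\beta=0$ of (7.6) contributes $\ell KM_1$ to $E_t$, where $K(u)=W(u-u_t,\chi(u)-\chi(u_t))$. Let $\Lambda w=(w,\chi'(u_0)w)$. For $u=u_0+r_tw$, the argument of $W$ is $r_t$ times the sum of $\Lambda(e+w)$ and an error. At $w=0$, this error and each of its $w$-derivatives are $\lessapprox r_t\lessapprox R^{-\zeta}$. The Hessian $W''$ is homogeneous of degree $-1$, so
$$\mathcal LK(u_0)=r_t\Big[(-1)^nn!\,W''(\Lambda e)[\Lambda e',\Lambda e']+O(R^{-\zeta/2})\Big].$$

The curvature assumption gives $W''(z)[w,w]\gtrsim\operatorname{dist}(w,\mathbb Rz)^2/|z|$. Projection on the first $j$ coordinates shows that $\operatorname{dist}(\Lambda e',\mathbb R\Lambda e)\ge1$, while $1\le|\Lambda e|\lessapprox1$. Hence $|\mathcal LK(u_0)|\gtrapprox r_t$.

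By (7.2) and (7.4), the terms of $\mathcal L(\ell KM_1)(u_0)$ in which $M_1$ is differentiated are $\lessapprox\ell r_tR^{-\zeta}|M_1(u_0)|$. By (7.8), the terms with $\beta\ne0$ contribute $\lessapprox\ell r_tR^{\theta-\kappa/2}$ to $\mathcal LE_t(u_0)$. Both are negligible, and so
$$|\mathcal LE_t(u_0)|\gtrapprox\ell r_t|M_1(u_0)|\gtrapprox1 .$$
This contradicts (7.13).

**Step 5: The case $j=1$.** Put $w=u-u_t$. Since $W$ is even and homogeneous,
$$(\partial_v^\beta W)\big(w,\chi(u)-\chi(u_t)\big)=\operatorname{sgn}(w)\,w^{1-|\beta|}\,(\partial_v^\beta W)\Big(1,\frac{\chi(u)-\chi(u_t)}{u-u_t}\Big).$$
The divided difference and each of its derivatives are $\lessapprox1$. Thus $\operatorname{sgn}(w)w^DE_t(u)$ is smooth on the whole interval $Q_0$, with $n$th derivative $\lessapprox R^{1+\theta}r^{-n}$. Taylor's formula at $u_t$, with the integral form of the remainder, gives
$$\operatorname{sgn}(w)E_t(u)=\sum_{l=1}^DB_{tl}\,w^{-l}+\Psi_t(u),\qquad\|\Psi_t^{(n)}\|_{Q_0}\lessapprox R^{C_1}r^{-n},\tag{7.14}$$
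where $C_1=2+\kappa D/2$ and the $B_{tl}$ are constant row vectors.

Suppose that $t\in T_1$ satisfies (7.10). Differentiate (7.14) $n$ times at $u_0$ and multiply by $r_t^n$. The contribution of $\Psi_t$ is $\lessapprox R^{C_1-n\zeta}$. So, for every sufficiently large fixed $n$,
$$\Big|\sum_{l=1}^D\binom{n+l-1}{l-1}B_{tl}(u_0-u_t)^{-l}\Big|\lessapprox R^{-\varepsilon/2}.$$
The binomial coefficients are polynomials in $n$ of degrees $0,\dots,D-1$. Hence $D$ consecutive values of $n$ give a fixed invertible linear system, and
$$|B_{tl}|\lessapprox R^{-\varepsilon/2}r_t^{\,l},\qquad1\le l\le D.\tag{7.15}$$

Let $n_*$ be a fixed even integer. Since $T_1$ is infinite, repeated use of Step 3 gives $n_*$ distinct scales in $T_1$ that satisfy (7.15) along a common subsequence. For $t,t'$ among them, define the skew-symmetric matrix
$$\mathsf S_{t't}=\operatorname{sgn}(u_{t'}-u_t)\,W(y_{t'}-y_t).$$
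For $t'\ne t$ we have $|u_{t'}-u_t|\ge r_t/2$. So (7.7), (7.14) and (7.15) give
$$\mathsf S_{t't}=\Psi_t(u_{t'})f(y_{t'})+O(R^{-\varepsilon/3}).$$

All the $u_{t'}$ lie in $Q_\zeta$. There each $\Psi_t$ is within $O(1/R)$ of a polynomial of degree $n_1=\lceil(C_1+1)/\zeta\rceil$. Hence, off the diagonal, $\mathsf S$ is within $O(R^{-\varepsilon/3})$ of a matrix $\mathsf G$ of rank at most $m_1=s(n_1+1)$. The number $m_1$ does not depend on $n_*$. By skew-symmetry, $\mathsf S$ is within $O(R^{-\varepsilon/3})$ of $(\mathsf G-\mathsf G^{\top})/2$ in every entry, including the diagonal.

Round $\mathsf S$ to the nearest integer matrix $\mathsf S^\circ$. By (7.1), this changes each entry by $O(R^{-\varepsilon})$. All singular values of $\mathsf S^\circ$ are $O(R)$, and all but $2m_1$ of them are $O(R^{-\varepsilon/3})$. If $n_*$ is large enough, $\det\mathsf S^\circ\to0$. Being an integer, this determinant is eventually zero.

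On the other hand, order the points by their $u$-coordinates. By (7.1), $\mathsf S^\circ$ is congruent modulo $q$ to $a_0$ times the skew-symmetric matrix with all entries below the diagonal equal to $1$. That matrix has determinant $1$ when its order is even. Hence
$$\det\mathsf S^\circ\equiv a_0^{n_*}\not\equiv0\pmod q .$$
This contradiction completes the proof. ∎

### 7.3 Proof of Theorem 4.2

Let $h$ be the support function of $\mathcal D_0$, and put
$$W(z)=\frac{h(z)+h(-z)}{2\pi},\qquad\alpha=\frac{d-1}4\notin\mathbb Z .$$
At a unit vector, the nonzero eigenvalues of the Hessian of $h$ are the $d-1$ principal radii of curvature. So $W$ is a smooth, positively curved norm.

For $a,b>0$ one has $|ae^{\iota x}+be^{\iota y}|\ge2\sqrt{ab}\,|\cos((x-y)/2)|$. Therefore (6.1) gives
$$|\phi(z)|\ge c\,|z|^{-(d+1)/2}\Big(\operatorname{dist}(W(z),\alpha+\mathbb Z)-C/|z|\Big).\tag{7.16}$$

If two points of the given set are closer than a small constant, then $|\phi(z-z')|\ge1/2$, and the assertion holds. Otherwise the set contains an $R^{\eta/(2d)}$-separated subset with $\gtrsim R^{\eta/2}$ points. Put $\varepsilon'=\min(\varepsilon/2,\eta/(4d))$. By Theorem 4.1, this subset contains distinct $z,z'$ with
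$$\operatorname{dist}(W(z-z'),\alpha+\mathbb Z)>R^{-\varepsilon'}.$$
For this pair the term $C/|z-z'|$ in (7.16) is negligible. Hence $|\phi(z-z')|\gtrsim R^{-(d+1)/2-\varepsilon'}$, which proves the theorem. ∎

## References

Baker, A. (1975). *Transcendental Number Theory.* Cambridge University Press.

Bandyopadhyay, S. and Lahiri, S. N. (2009). Asymptotic properties of discrete Fourier transforms for spatial data. *Sankhyā, Series A* **71** 221–259.

Bandyopadhyay, S., Lahiri, S. N. and Nordman, D. J. (2015). A frequency domain empirical likelihood method for irregularly spaced spatial data. *Annals of Statistics* **43** 519–545.

Binyamini, G., Kiro, A., Kozma, G. and Pila, J. (2026). Counting Bessel zeros and applications. arXiv:2610.28477.

Bombieri, E. and Pila, J. (1989). The number of integral points on arcs and ovals. *Duke Mathematical Journal* **59** 337–357.

Franke, J. and Härdle, W. (1992). On bootstrapping kernel spectral estimates. *Annals of Statistics* **20** 121–145.

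Fuglede, B. (1974). Commuting self-adjoint partial differential operators and a group theoretic problem. *Journal of Functional Analysis* **16** 101–121.

Fuglede, B. (2001). Orthogonal exponentials on the ball. *Expositiones Mathematicae* **19** 267–272.

Graham, R. L., Rothschild, B. L. and Straus, E. G. (1974). Are there $n+2$ points in $E^n$ with odd integral distances? *American Mathematical Monthly* **81** 21–25.

Greenfeld, R., Iliopoulou, M. and Peluse, S. (2024). On integer distance sets. arXiv:2401.10821.

Herz, C. S. (1962). Fourier transforms related to convex sets. *Annals of Mathematics* **75** 81–92.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, Second Edition. Springer, Berlin.

Iosevich, A. and Jaming, P. (2007). Distances sets that are a shift of the integers and Fourier basis for planar convex sets. arXiv:0709.4133.

Iosevich, A. and Kolountzakis, M. N. (2013). Size of orthogonal sets of exponentials for the disk. *Revista Matemática Iberoamericana* **29** 739–747.

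Iosevich, A. and Mayeli, A. (2023). Approximate orthogonality, Bourgain's pinned distance theorem and exponential frames. arXiv:2301.09144.

Iosevich, A. and Rudnev, M. (2003). A combinatorial approach to orthogonal exponentials. *International Mathematics Research Notices* **2003** 2671–2685.

Keleti, T. and Shmerkin, P. (2019). New bounds on the dimensions of planar distance sets. *Geometric and Functional Analysis* **29** 1886–1948.

Konyagin, S. V. (2001). On distances between points on the plane. *Mathematical Notes* **69** 578–581.

Peligrad, M. and Zhang, N. (2019). Central limit theorem for Fourier transform and periodogram of random fields. *Bernoulli* **25** 499–520.

Subba Rao, S. (2018). Statistical inference for spatial statistics defined in the Fourier domain. *Annals of Statistics* **46** 469–499.

Yang, J. and Guan, Y. (2024). Fourier analysis of spatial point processes. arXiv:2401.06403.

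Zakharov, D. (2024). Sets of orthogonal exponentials on the disk. Preprint.
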